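# Spectral Properties of the Sample Correlation Matrix Rescaled by a Fitted Gaussian Model

Claude

*Autonomous unpublished manuscript*

*Abstract:* We study the eigenvalues $\lambda_j$ of a sample correlation matrix rescaled by the likelihood fit of a model with $d$ parameters. The data are Gaussian, and the dimension $p$ is proportional to the sample size $n$. The model is correct, and is linear in the precision matrix, in its Cholesky factor, or in the covariance matrix; in the last case we use the consistent root of the likelihood equations. We prove that the numbers $\lambda_j+(d/p^2)\lambda_j^2$, normalized by their sum, have the joint law of the normalized eigenvalues of a white Wishart matrix, up to a total variation error $O(k^2/p)$. Here $k$ is a leverage index of the model. For a graphical model with a well-conditioned correlation matrix, it is controlled by the maximum degree. Thus, if $k=o(\sqrt p)$, the null distribution of every spectral statistic depends asymptotically on the model and its parameters only through $d$. A central limit theorem and a Tracy–Widom law follow. The order $\sqrt p$ cannot be improved. For models linear in the precision matrix with $p/n\to\rho<1$, the Marčenko–Pastur law holds if and only if $d=o(p^2)$.

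*Key words and phrases:* Central limit theorem, graphical model, rescaled sample correlation matrix, total variation, Tracy–Widom law, Wilks phenomenon.

## 1. Introduction

Checking a proposed correlation structure is a basic task of multivariate analysis. Consider observations $\mathbf y_1,\dots,\mathbf y_n\in\mathbb R^p$ with covariance matrix $\Sigma$ and correlation matrix $R$. With $\nu=n-1$, put
$$S_n=\nu^{-1}\sum_{i=1}^n(\mathbf y_i-\bar{\mathbf y})(\mathbf y_i-\bar{\mathbf y})^T,\qquad \hat R_n=\operatorname{diag}(S_n)^{-1/2}S_n\operatorname{diag}(S_n)^{-1/2}.$$
Yin, Li, Tian and Zheng (2022) test $R=R_0$ through the eigenvalues of $R_0^{-1}\hat R_n$.

In applications, the hypothesis seldom specifies $R$ completely. It specifies a pattern of zeros or a path diagram, and the number $d$ of free parameters often exceeds the sample size. The rescaling matrix must then be estimated from the same data. Let $\hat\Sigma$ be the likelihood fit, and let $\tilde R_n=\operatorname{diag}(S_n)^{-1/2}\hat\Sigma\operatorname{diag}(S_n)^{-1/2}$. We study the eigenvalues
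$$\lambda_1\ge\dots\ge\lambda_p\quad\text{of}\quad \tilde R_n^{-1}\hat R_n,\quad\text{or equivalently of}\quad\hat\Sigma^{-1}S_n .$$
For fixed $p$, Wilks' theorem says that fitting affects the likelihood ratio only through the count $d$. We ask whether this holds for the whole spectrum when $p$ is proportional to $n$.

### 1.1. Existing literature

For $R=I$, Gao et al. (2017) proved a central limit theorem (CLT) for linear spectral statistics of $\hat R_n$. Bao, Pan and Zhou (2012) and Pillai and Yin (2012) proved the Tracy–Widom law. Yin et al. (2022) gave a CLT for $R^{-1}\hat R_n$ whose mean and variance involve five functionals of $R$. Chen, Zheng and Zou (2024) allowed other nonrandom rescaling matrices.

Less is known when the rescaling is estimated. Zhong et al. (2017) and Zheng et al. (2019) obtained normal limits for particular statistics under parametric covariance structures. For block-diagonal models, where the fit is explicit, Jiang and Yang (2013) treated the likelihood ratio. Bao et al. (2024) treated general linear spectral statistics in those models, including large blocks and non-Gaussian data. The substitution principle of Zheng, Bai and Yao (2015) shows that estimating the mean amounts to replacing $n$ by $n-1$. We know of no corresponding principle for estimating a covariance structure.

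### 1.2. Our contributions

We assume Gaussian data, $p/n\to\rho\in(0,\infty)$, and a correct model of one of the three linear types in Assumption 2.

(I) We prove such a principle for the **joint law of all $p$ eigenvalues**. After the correction $\lambda\mapsto\lambda+(d/p^2)\lambda^2$ and normalization of the trace, the spectrum is within $O(k^2/p)$ of a normalized white Wishart spectrum in total variation (Theorem 2). For well-conditioned $R$, the error vanishes for every graph of maximum degree $o(\sqrt p)$, decomposable or not. This allows $o(p^{3/2})$ parameters and $p>n$.

(II) When $k=o(\sqrt p)$, we deduce a CLT for linear spectral statistics and a Tracy–Widom law. Neither involves an unknown quantity.

(III) We show that the order $\sqrt p$ is sharp: at that order, no approximation depending only on $(n,p,d)$ is valid for all models (Theorem 3). For models linear in the precision matrix with $\rho<1$, the Marčenko–Pastur law survives exactly as long as $d=o(p^2)$ (Theorem 1).

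The proof of (I) uses several known ideas:

- the Rice-type formula for the density of an estimator (Skovgaard (1990));
- differentiation of integrals over level sets (Ciccotti, Lelièvre and Vanden-Eijnden (2008));
- infinitesimal rotations of a matrix with fixed eigenvalues (Meckes and Meckes (2020));
- changes of variables in eigenvalue densities (Shcherbina (2014); Bekerman, Figalli and Guionnet (2015)).

The main new estimate is Lemma 3. It shows that the $d-1$ likelihood equations other than the trace equation act on the eigenvalue density essentially as the factor $\{\sum_j(\lambda_j-1)^2\}^{-(d-1)/2}$.

Section 2 treats the limiting spectral distribution, and Section 3 the joint law and the CLT. Section 4 applies them to testing, and Section 5 discusses their scope. All proofs are in the Supplementary Material that follows.

## 2. Limiting Spectral Distribution

**Assumption 1.** *The $\mathbf y_i$ are independent $N(\boldsymbol\mu,\Sigma)$ vectors, with $\Sigma$ positive definite.*

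**Assumption 2.** *We have $\Sigma^{-1}=K(\Theta)$ for some $\Theta$ in a known $d$-dimensional linear space $\mathcal A$ of $p\times p$ matrices, where one of the following holds:*

*(a) the matrices in $\mathcal A$ are symmetric and $K(\Theta)=\Theta$;*

*(b) they are symmetric and $K(\Theta)=\Theta^{-1}$;*

*(c) they are lower triangular, $K(\Theta)=\Theta^T\Theta$, and $\Theta$ is restricted to have a positive diagonal.*

**Assumption 3.** *$\rho_n=p/\nu\to\rho\in(0,\infty)$.*

The model and $\Sigma$ may change with $n$. The likelihood criterion is
$$\ell_S(\Theta)=\operatorname{tr}\{K(\Theta)S\}-\log\det K(\Theta),\qquad S=S_n,\quad K(\Theta)\succ0 .$$
In cases (a) and (c) it is convex, and $\hat\Sigma=K(\hat\Theta)^{-1}$ is the maximum likelihood estimator. In case (b) it need not be convex. There, $\hat\Sigma$ denotes the stationary point with $\|\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-I\|\le\tau$, for a small constant $\tau=\tau(\rho)$. If the fit does not exist or is not unique, we set all $\lambda_j=1$. Because each model is a cone, $\sum_j\lambda_j=p$.

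Let $F_\rho$ be the Marčenko–Pastur law with index $\rho$.

**Theorem 1.** *Under Assumptions 1, 2(a) and 3 with $\rho<1$, the empirical distribution of the $\lambda_j$ converges weakly in probability to $F_\rho$ if and only if $d=o(p^2)$. The same holds if Assumption 1 is replaced by $\mathbf y_i=\boldsymbol\mu+\Gamma\mathbf x_i$, where $\Gamma$ is square, $\Gamma\Gamma^T=\Sigma$, and the entries of the $\mathbf x_i$ are independent copies of a fixed sub-Gaussian variable with mean zero and variance one.*

No bound on the eigenvalues of $R$ is needed here.

## 3. Joint Law and CLT

Let $\Gamma$ be square with $\Gamma\Gamma^T=\Sigma$, and take $\Gamma=\Theta^{-1}$ in case (c). In the coordinates $\Gamma^{-1}\mathbf y$, the model has the same type and the true parameter is $I$. The space becomes
$$\mathcal A_*=\Gamma^T\mathcal A\Gamma,\qquad \Gamma^{-1}\mathcal A\Gamma^{-T},\qquad \mathcal A\Gamma$$
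in cases (a), (b) and (c), respectively. For a Frobenius-orthonormal basis $(A_a)$ of $\mathcal A_*$, define the **leverage**
$$k=\max\Big\{1,\ \Big\|\sum_aA_aA_a^T\Big\|,\ \Big\|\sum_aA_a^TA_a\Big\|\Big\}.$$
It does not depend on the basis or on the choice of $\Gamma$. Taking traces gives $d\le kp$.

**Assumption 4.** *$k=o(\sqrt p)$.*

**Remark 1.** If $(U_a)$ is any basis of $\mathcal A_*$ with $\|\sum_ac_aU_a\|_F\ge s|c|$ for all $c$, then
$$\sum_aA_aA_a^T\preceq s^{-2}\sum_aU_aU_a^T,\qquad \sum_aA_a^TA_a\preceq s^{-2}\sum_aU_a^TU_a.\tag{3.1}$$
The bounds below follow by applying (3.1) to the image of the natural basis. Here $\varkappa$ is the condition number of $R$, and in each example we may take $\Sigma=R$.

**Example 1.** Suppose that the partial correlations (case (a)) or the correlations (case (b)) vanish outside a graph with $e$ edges and maximum degree $D$. Then $d=p+e$ and $k\le\varkappa^2(1+D)$.

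**Example 2.** A recursive path model with $e$ arrows and maximum total degree $D$ falls under case (c). Here $d=p+e$ and $k\le\varkappa(1+D)$.

**Example 3.** Let $R_0=C_0C_0^T$ be the Cholesky factorization. The hypothesis $R=R_0$ is case (c) with $\mathcal A=\{C_0^{-1}\operatorname{diag}(c):c\in\mathbb R^p\}$. The basis $C_0^{-1}e_ie_i^TC_0$ has $s=1$, so $d=p$ and $k\le\varkappa$. The variances are fitted by likelihood, whereas Yin et al. (2022) use sample variances. The two constructions agree when $R_0=I$.

**Example 4.** Toeplitz covariance is case (b), with $d=p$ and $k=O(\varkappa^2\log p)$.

Define the corrected eigenvalues
$$\tilde\lambda_j=\frac{p\,(\lambda_j+\varepsilon\lambda_j^2)}{\sum_i(\lambda_i+\varepsilon\lambda_i^2)},\qquad \varepsilon=\frac d{p^2}.\tag{3.2}$$
Let $\mathsf W$ be the law of the ordered eigenvalues of $pXX^T/\operatorname{tr}(XX^T)$, where $X$ is a $p\times\nu$ standard Gaussian matrix.

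**Theorem 2.** *Under Assumptions 1–3, there are constants $c,C>0$, depending only on $\rho$, such that the following holds for large $p$ whenever $k^2\le cp$. The fit exists and is unique with probability at least $1-C/p$, and*
$$\sup_{B\ \mathrm{Borel}}\big|\mathrm P\{(\tilde\lambda_1,\dots,\tilde\lambda_p)\in B\}-\mathsf W(B)\big|\le C\,\frac{k^2}{p}.$$

For a function $g$, put
$$c_j(g,\rho)=\frac1{2\pi\mathrm i}\oint_{|\xi|=1}\frac{g(|1+\sqrt\rho\,\xi|^2)}{\xi^{j+1}}\,d\xi .$$

**Corollary 1.** *Let Assumptions 1–4 hold. For finitely many real functions $g$ analytic near $[(1-\sqrt\rho)^2\mathbf 1_{\rho<1},(1+\sqrt\rho)^2]$, the variables*
$$\sum_{j=1}^pg(\lambda_j)-p\int g\,dF_{\rho_n}+\frac{2d}p\,c_2(g,\rho_n)$$
*converge jointly in law to Gaussian variables $X_g$ with*
$$\mathrm EX_g=\sum_{j\ge1}c_{2j}(g,\rho),\qquad \operatorname{Cov}(X_f,X_g)=2\sum_{j\ge2}j\,c_j(f,\rho)\,c_j(g,\rho).$$

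**Corollary 2.** *Under Assumptions 1–4,*
$$\frac{\lambda_1-(1+\sqrt{\rho_n})^2\,(1-2\sqrt{\rho_n}\,d/p^2)}{\nu^{-2/3}\rho_n^{-1/6}(1+\sqrt{\rho_n})^{4/3}}$$
*converges in law to the real Tracy–Widom distribution.*

Fitting therefore becomes visible in linear statistics at $d\asymp p$, and in the largest eigenvalue at $d\asymp p^{4/3}$.

**Example 5.** For the diagonal model, the $\lambda_j$ are the eigenvalues of $\hat R_n$, with $d=p$ and $k=1$. Up to scale, the spectrum of $\hat R_n+\hat R_n^2/p$ is then white Wishart with total variation error $O(1/p)$. Corollary 1 recovers, for Gaussian data, Example 4 of Yin et al. (2022). It identifies the term $-2/\xi^3$ in their mean formula as a count of parameters.

Assumption 4 cannot be relaxed to $k=O(\sqrt p)$, whatever correction is used.

**Theorem 3.** *Let Assumptions 1 and 3 hold with $\Sigma=I$ and $\rho<1$. Let $b=o(p)$ be integers with $b^2/p\to t\in(0,\infty]$. There are two sequences of graphical models of type (a), with the same $d$ and with $k\le b+1$, for which the total variation distance between the two laws of $(\lambda_j)$ has lower limit at least*
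$$\mathrm P\{|N(0,1)|\le\rho^2t/(18\sigma)\}>0,\qquad \sigma^2=-2\log(1-\rho)-2\rho .$$

## 4. An Application

Consider the composite hypothesis $H_0$ that $\Sigma$ belongs to a given model of the form in Assumption 2. Choose any Borel set $B$ with $\mathsf W(B)=\alpha$, and reject when $\tilde\lambda\in B$. Under the conditions of Theorem 2, the null rejection probability is $\alpha+O(k^2/p)$, uniformly over the model, its parameters and $B$. A single simulation of white Wishart matrices thus calibrates all these models. The statistic may combine extreme eigenvalues, spacings and linear statistics in any way.

Standard choices have explicit limits. The largest root is covered by Corollary 2. Under Assumptions 1–4, Corollary 1 gives
$$\sum_j(\lambda_j-1)^2-\frac{p(p+1)-2d}{\nu}\ \Rightarrow\ N(0,4\rho^2),$$
and, if $\rho<1$,
$$\sum_j\log\lambda_j-p\Big\{\frac{\rho_n-1}{\rho_n}\log(1-\rho_n)-1\Big\}-\frac d\nu\ \Rightarrow\ N\big(\tfrac12\log(1-\rho),\ \sigma^2\big).$$

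## 5. Conclusion and Discussion

In the Gaussian models of Assumption 2 with leverage $o(\sqrt p)$, one quadratic map determined by the number of parameters removes the effect of fitting on the spectrum.

Theorem 2 cannot hold for arbitrary populations, because discrete data have a discrete spectral law. Non-Gaussian versions of the two corollaries are not proved here. In case (b), we have not shown that the consistent root is the global maximizer of the likelihood. Power, and nonlinear structures such as factor models, are also left open.

## Supplementary Material

We write $\langle A,B\rangle=\operatorname{tr}A^TB$, $[A,B]=AB-BA$ and $\operatorname{sym}A=(A+A^T)/2$. The operator, Frobenius and Schatten norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_q$, and $|\cdot|$ is the Euclidean norm. Constants $c,C$ may change from line to line.

Passing to $\Gamma^{-1}\mathbf y$ does not change the $\lambda_j$. We therefore assume that the true parameter is $I$ and that $\mathcal A=\mathcal A_*$. Under Assumption 1, we may write $S=XX^T/\nu$.

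### S1. Proof of Theorem 1

The extreme eigenvalues of $S$ are bounded away from $0$ and $\infty$ with probability tending to one; see Xiao and Zhou (2010) for the lower bound after centering. Fix $c_1\in(0,1)$ such that $c_1I\preceq S\preceq CI$ on this event. For a fixed symmetric $B$, the Hanson–Wright inequality (Rudelson and Vershynin (2013)) gives
$$\mathrm P\{|\langle B,S-I\rangle|>t\}\le2\exp\{-cn\min(t^2/\|B\|_F^2,\ t/\|B\|)\}.\tag{S.1}$$

*Sufficiency.* Since $\operatorname{tr}\hat\Theta S=p$, the estimator lies in $\{\Theta\in\mathcal A:\Theta\succeq0,\ \operatorname{tr}\Theta\le p/c_1\}$. For fixed $\eta>0$, this set has an $\eta p$-net in $\|\cdot\|_1$ of size $e^{O(d)}=e^{o(p^2)}$.

Apply (S.1) to the spectral truncation $\min(\Theta,2/c_1)$ of each net point. With probability tending to one, all net points satisfy
$$\operatorname{tr}\Theta S\ge\operatorname{tr}g(\Theta)-\eta p,\qquad g(x)=\min(x,2/c_1)+c_1(x-2/c_1)_+ .$$
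Both sides are Lipschitz in $\|\cdot\|_1$, so this also holds at $\hat\Theta$ with $C\eta$ in place of $\eta$.

Since $\ell_S(\hat\Theta)\le\ell_S(I)=p+o_P(p)$, we obtain $\operatorname{tr}\psi(\hat\Theta)=o_P(p)$ for $\psi=g-1-\log$. The function $\psi$ is positive except at $1$, and it grows linearly. Hence $\|\hat\Theta-I\|_1=o_P(p)$, so $S^{1/2}\hat\Theta S^{1/2}$ has the same limiting spectrum as $S$.

*Necessity.* Suppose that $d\ge cp^2$ along a subsequence. Let $B$ be the orthogonal projection of $S-I$ onto $\mathcal A$. For a unit vector $u$, the projection of $uu^T$ has Frobenius norm at most one. So (S.1) and a net of the unit sphere give $\|B\|\le C$ with probability tending to one.

For an orthonormal basis $(B_a)$ of $\mathcal A$,
$$\mathrm E\|B\|_F^2=\sum_a\operatorname{Var}\langle B_a,S\rangle\ge\frac2\nu\sum_a\|B_a-\operatorname{diag}B_a\|_F^2\ge\frac{2(d-p)}\nu .$$
Also $\mathrm E\|B\|_F^4\le\mathrm E\|S-I\|_F^4\le Cp^2$. By the Paley–Zygmund inequality, $\|B\|_F^2\ge cp$ with probability bounded below. On these events, a small constant $t$ gives
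$$p-\log\det\hat\Theta\le\ell_S(I-tB)\le\operatorname{tr}S-(t-t^2)\|B\|_F^2 .$$
Thus $p^{-1}\sum\log\lambda_j\ge\int\log x\,dF_\rho+c$ with probability bounded below. But $\mu\mapsto\int\log x\,d\mu$ is weakly upper semicontinuous on laws on $[0,\infty)$ with mean one. This excludes convergence to $F_\rho$. $\square$

### S2. Proof of Theorem 2

Put $m=d-1$ and $\vartheta=(k^2/p)^{1/4}\ge p^{-1/4}$. The constant $c$ of the theorem is chosen last, so $\vartheta$ is as small as needed.

#### Step 1. Localization of the fit

A symmetric or triangular matrix satisfies $\|A\|_F^2\le2\|\operatorname{sym}A\|_F^2$. So $\mathcal A$ has a basis $A_0=I/\sqrt p,A_1,\dots,A_m$ whose symmetric parts $B_a$ are orthonormal. We call such a basis *adapted*. The matrices $B_1,\dots,B_m$ are traceless. Each of the families $U_a=A_a$, $A_a^T$, $B_a$ satisfies
$$\Big\|\sum_aU_aU_a^T\Big\|+\Big\|\sum_aU_a^TU_a\Big\|\le Ck,\qquad \Big\|\sum_ac_aU_a\Big\|_F\le C|c|.\tag{S.2}$$
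With $Z=S-I$, differentiation gives
$$D\ell_S(I)[A]=\varsigma\langle A,Z\rangle,\qquad D^2\ell_S(I)[A,A]=\varsigma^2\{\|\operatorname{sym}A\|_F^2+\kappa\operatorname{tr}AZA^T\},\tag{S.3}$$
where $(\varsigma,\kappa)=(1,0)$, $(-1,2)$, $(2,\frac12)$ in the three cases.

Let $\mathcal E$ be the set of symmetric matrices $Z$ such that

- $\|Z\|\le C_0$ and $\|Z\|_F^2\ge c_0p$;
- $\|[B,Z]\|_F^2\ge c_0\|B\|_F^2$ for all traceless $B\in\operatorname{sym}\mathcal A$;
- $|\operatorname{tr}AZA^T|\le\tau\|A\|_F^2$ for all $A\in\mathcal A$.

Here $c_0=\rho/2$ and $C_0$ is a large constant. Let $\mathcal E_t$ be the closed $t$-neighborhood of $\mathcal E$ in operator norm. We fix $\tau$ so small that the first two conditions persist on $\mathcal E_{3\tau}$ with other constants, and that

> (∗) if $S-I\in\mathcal E_{3\tau}$, then $D^2\ell_S(\Theta)[A,A]\ge c\|A\|_F^2$ whenever $\|\Theta-I\|\le\tau$.

This is possible because the Hessian at $\Theta$ differs from that in (S.3) by at most $C\|\Theta-I\|\,\|A\|_F^2$. For a large constant $C_1$, put
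$$\mathcal U=\{\Theta\in\mathcal A:\|\Theta-I\|_4<C_1\vartheta\}.$$

**Lemma 1.** *For each fixed $q$, with probability $1-O(p^{-q})$, we have $S-I\in\mathcal E$ and $\ell_S$ has a stationary point in $\mathcal U$.*

*Proof.* We use two Gaussian inequalities, valid for $q\ge1$. For a locally Lipschitz $f$ with values in a finite-dimensional normed space, and an independent copy $X'$ of $X$,
$$\mathrm E\|f(X)-\mathrm Ef(X)\|^q\le(\pi/2)^q\,\mathrm E\|Df(X)[X']\|^q\tag{S.4}$$
(Pisier (1986)). For symmetric $d\times d$ matrices $M_i$ and independent standard Gaussians $g_i$, the $L^q$ norm of $\|\sum g_iM_i\|$ is at most $C_q\{\log(2d)\,\|\sum M_i^2\|\}^{1/2}$ (Tropp (2012)). Note also that $\|\nabla_Xf\|_F^2\le4\nu^{-1}\|S\|\,\|\nabla_Sf\|_F^2$ for scalar functions of $S$.

The first condition defining $\mathcal E$ is standard Wishart concentration. For the other two, consider the symmetric matrices
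$$G=(\langle[B_a,Z],[B_b,Z]\rangle)_{a,b\ge1},\qquad L=(\operatorname{tr}A_aZA_b^T)_{a,b\ge0}.$$
We have $\mathrm EL=0$. A traceless $B$ with eigenvalues $\beta_i$ satisfies $\mathrm E\|[B,Z]\|_F^2=\nu^{-1}\sum_{i,j}(\beta_i-\beta_j)^2=2\rho_n\|B\|_F^2$, so $\mathrm EG=2\rho_nI$.

For a unit vector $v$, (S.2) gives $\sum_b\|\nabla_X(Gv)_b\|_F^2\le C(1+\|S\|)^3k/p$, and the same bound holds for $L$. The two Gaussian inequalities show that $\|G-\mathrm EG\|$ and $\|L\|$ are $O(\sqrt{k\log p/p})=O(p^{-1/5})$ in every $L^q$. This proves the claim about $\mathcal E$.

Next put
$$V=\sum_{a\ge0}\langle B_a,Z\rangle A_a,\qquad \zeta_b=\operatorname{tr}VZA_b^T .$$
Wick's formula and (S.2) give $\mathrm E\|\sum g_aA_a\|_4^4\le Ck^2p$. Given $X$, the coefficients of $DV[X']$ are Gaussian with covariance at most $4\nu^{-1}\|S\|I$. Hence $\mathrm E\|V\|_4^4\le C\vartheta^4$ by (S.4).

Moreover, $\mathrm E\zeta_b=2\nu^{-1}\langle A_b,\sum_aA_aB_a\rangle$, so $|\mathrm E\zeta|\le C\vartheta^2$. Since $\mathrm E\|L\|_F^2\le Ck^2$ and $\mathrm E\|V\|_F^2\le Ck$, (S.4) and the tail bound for $\|S\|$ give
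$$\mathrm E|\zeta-\mathrm E\zeta|^2\le Cp^{-1}\,\mathrm E\{\|S\|(\|L\|_F^2+k\|V\|_F^2)\}\le C\vartheta^4 .$$
The $S$-gradients of $\|V\|_4$ and $|\zeta|$ are bounded by $C$ and $C(\|Z\|+\|V\|_4)$, respectively. By (S.4), both variables fluctuate by $O(p^{-1/2})$ in every $L^q$. Thus $\|V\|_4+|\zeta|\le C\vartheta$ with the required probability.

At $\Theta_1=I-V/\varsigma$, Taylor expansion and (S.3) bound the gradient of $\ell_S$ by $C(|\zeta|+\|V\|_4^2)\le C\vartheta$. By (∗), there is a stationary point within Frobenius distance $C\vartheta$ of $\Theta_1$. $\square$

By (∗), and by convexity in cases (a) and (c), this stationary point is the unique fit.

#### Step 2. The eigenvalue density

For $\Theta\in\mathcal U$, let $W_\Theta=\Theta^{1/2}$, $\Theta^{-1/2}$, $\Theta$ in the three cases, and put $Z_\Theta=W_\Theta SW_\Theta^T-I$. If $S-I$ or $Z_\Theta$ lies in $\mathcal E_{2\tau}$, the two differ in operator norm by at most $C\vartheta<\tau$.

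In the coordinates $W_\Theta\mathbf y$, the model space is $\mathcal A_\Theta=\Theta^{-1/2}\mathcal A\Theta^{-1/2}$ in cases (a) and (b), and $\mathcal A_\Theta=\mathcal A\Theta^{-1}$ in case (c). The point $\Theta$ becomes $I$, and the true parameter becomes $\Theta^{-1}=I+\Delta$ with $\Delta\in\mathcal A_\Theta$.

From now on, $A_a$ and $B_a$ refer to an adapted basis of $\mathcal A_\Theta$. The map $\mathcal A\to\mathcal A_\Theta$ moves each $A$ by at most $C\vartheta\|A\|_F$, and (3.1) shows that (S.2) still holds. For symmetric $Z$, define
$$\Phi_a=\langle B_a,Z\rangle,\qquad N_a=[B_a,Z],\qquad G_{ab}=\langle N_a,N_b\rangle\qquad(1\le a,b\le m),$$
$$J_{ab}=\delta_{ab}+\kappa\operatorname{tr}A_aZA_b^T\quad(0\le a,b\le m),\qquad \varphi(Z)=\langle F,Z\rangle+\log\det J .$$
Here $F=0$, $-\frac\nu2\Delta^2\Theta$, $-\frac\nu2\Delta^T\Delta$ in the three cases. On $\mathcal E_{2\tau}$,
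$$\|Z\|\le C,\quad \|Z\|_F^2\ge cp,\quad G\succeq cI,\quad J\succeq cI,\quad \|F\|_F\le Ck\sqrt p.\tag{S.5}$$

Write $z=\lambda-\mathbf 1$ and $Z=O\operatorname{diag}(z)O^T$, and let $dO$ be Haar measure. By $\delta(\Phi)\,dO$ we mean the coarea measure on $\{O:\Phi=0\}$. The gradient of $\Phi_a$ in $O$ is $N_a$, so this measure is well defined, and smooth in $z$, where (S.5) holds.

**Lemma 2.** *There is a smooth positive function $\pi$ on $\bar{\mathcal U}$ such that, for every continuous $\Psi\ge0$ supported in $\mathcal E_{2\tau}$,*
$$\mathrm E\sum_{\Theta\in\mathcal U:\,D\ell_S(\Theta)=0}\Psi(Z_\Theta)=\int\mathsf W(d\lambda)\int_{\mathcal U}\pi(\Theta)\,d\Theta\int\Psi(Z)\,e^{\varphi(Z)}\,\delta(\Phi)\,dO .$$
*The sum has at most one nonzero term.*

*Proof.* Let $\beta\ge0$ be continuous with compact support in $\mathcal U$. If $\Psi(Z_\Theta)>0$ for some $\Theta\in\mathcal U$, then (∗) applies and $D\ell_S$ is a diffeomorphism of $\mathcal U$ onto its image. So
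$$t\mapsto\sum_{D\ell_S(\Theta)=t}\beta(\Theta)\Psi(Z_\Theta)$$
is always bounded and continuous, and has at most one nonzero term. Integrate it against an approximate identity $\delta_\eta(t)$, change variables and take expectations. Its expectation at $t=0$ equals
$$\lim_{\eta\to0}\int\beta(\Theta)\,\mathrm E\big\{\delta_\eta(D\ell_S(\Theta))\det D^2\ell_S(\Theta)\,\Psi(Z_\Theta)\big\}\,d\Theta .$$

Fix $\Theta$ and write $Z=Z_\Theta$. By (S.3) in the new coordinates, $D\ell_S(\Theta)$ is a nonrandom invertible linear function of $(\operatorname{tr}Z,\Phi)$. Also, $\det D^2\ell_S(\Theta)$ is a nonrandom multiple of $\det J$.

Relative to the white Wishart law, singular or not, $I+Z$ has density proportional to $\exp\{-\frac\nu2\langle K(I+\Delta)-I,Z\rangle\}$. On $\{\operatorname{tr}Z=0,\ \Phi=0\}$, the terms linear in $\Delta$ vanish and this equals $e^{\langle F,Z\rangle}$.

Under the white Wishart law, the trace, the normalized eigenvalues and the Haar eigenvectors are independent, and the trace has a smooth density. The coarea formula and (S.5) therefore identify the limit. Finally, let $\beta$ increase to one on $\mathcal U$. $\square$

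Choose a smooth $\chi$ with values in $[0,1]$, equal to one on $\mathcal E_\tau$, supported in $\mathcal E_{2\tau}$, and with gradient $\|\chi'\|_F\le C$. For $z\perp\mathbf 1$, put
$$Q(z)=\int_{\mathcal U}\pi(\Theta)\,d\Theta\int\chi^2e^\varphi\,\delta(\Phi)\,dO .$$
By Lemmas 1 and 2, the measure $Q\,d\mathsf W$ is within $O(1/p)$ of the law of $\lambda$ in total variation.

Where $Q(z)>0$, let $\mathrm E_z$ denote expectation over $(\Theta,O)$ under the normalized integrand. Terms in which a derivative falls on $\chi$ will be bounded by multiples of $\mathfrak e(z)=p^{C_2}\,\mathrm E_z(\|\chi'\|_F/\chi)$, for an absolute constant $C_2$. Apply the Cauchy–Schwarz inequality, then Lemma 2 with $\Psi=\|\chi'\|_F^2$, then Lemma 1 with $q$ large. This gives
$$\int\mathfrak e^2\,Q\,d\mathsf W\le C/p.\tag{S.6}$$

#### Step 3. The gradient of the density

**Lemma 3.** *If $Q(z)>0$ and $h\perp\mathbf 1$, then*
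$$\Big|\partial_h\log Q(z)+m\frac{\langle z,h\rangle}{|z|^2}\Big|\le C\Big(\frac{k^2}{\sqrt p}+\mathfrak e(z)\Big)|h| .$$

*Proof.* Put $H=O\operatorname{diag}(h)O^T$. For antisymmetric $\Omega$, let $\partial_\Omega$ be the derivative along $e^{t\Omega}O$, so that $\partial_\Omega Z=[\Omega,Z]$ and $\partial_\Omega H=[\Omega,H]$. Within this proof, $\nabla$ and $\operatorname{div}$ refer to $O$. For symmetric $B$ and $M$, we have $\langle B,[\Omega,M]\rangle=\langle[B,M],\Omega\rangle$.

Let $(E_\gamma)$ be an orthonormal basis of the antisymmetric matrices, and write $\partial_\gamma=\partial_{E_\gamma}$. For any matrix $M$,
$$\sum_\gamma E_\gamma ME_\gamma=\tfrac12\{M^T-(\operatorname{tr}M)I\},\qquad\text{and hence}\qquad\sum_\gamma\partial_\gamma^2H=-pH.\tag{S.7}$$

**(i) Two identities.** Write $G^{ab}$ and $J^{ab}$ for the entries of the inverses. Put $N^a=\sum_bG^{ab}N_b$, so that $\partial_{N^a}\Phi_b=\delta_{ab}$. The Euclidean gradient of $\varphi$ is $\varphi'=F+\kappa\sum_{a,b}J^{ab}A_a^TA_b$. Define
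$$P=\sum_b\Big([N_b,[N^b,Z]]+\big[[B_b,[N^b,Z]],Z\big]\Big)-[[\varphi',Z],Z],$$
$$\eta_a=\sum_bG^{ab}\langle B_b,P\rangle,\qquad \Xi=\varphi'+\sum_a\eta_aB_a .$$
By (S.7), $\operatorname{div}N_b=-p\Phi_b$. Differentiating $G^{-1}$ then shows that
$$e^{-\varphi}\operatorname{div}(e^\varphi N^a)=-\eta_a\qquad\text{on }\{\Phi=0\}.$$

The next two integrations by parts are justified by first replacing $\delta$ with a smooth approximate identity. Since $\partial_h\delta(\Phi)=\sum_a\langle B_a,H\rangle\,\partial_{N^a}\delta(\Phi)$, we get
$$\partial_h\log Q=\mathrm E_z\Big\{\langle\Xi,H\rangle-\sum_a\langle N^a,[B_a,H]\rangle\Big\}+O(\mathfrak e|h|).\tag{S.8}$$

Now let $M$ be a smooth symmetric matrix field with $\|M\|_F\le Cp^2$, and put $\Omega=[M,H]$. The field $\Omega-\sum_a\langle N_a,\Omega\rangle N^a$ is tangent to the level sets of $\Phi$. After multiplication by $\chi^2e^\varphi$, its divergence therefore integrates to zero against $\delta(\Phi)\,dO$. Expanding the divergence with (S.7) gives
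$$p\,\mathrm E_z\langle M,H\rangle=\mathrm E_z\big\{\mathcal T(M)-\mathcal R(M)+\langle[\Xi,Z],[M,H]\rangle\big\}+O(\mathfrak e|h|),\tag{S.9}$$
where
$$\mathcal T(M)=\sum_\gamma\langle\partial_\gamma M,\partial_\gamma H\rangle-\sum_a\langle\partial_{N^a}M,\partial_{N_a}H\rangle,$$
$$\mathcal R(M)=\sum_a\Big(\langle[B_a,[N^a,Z]],[M,H]\rangle+\langle N_a,[M,[N^a,H]]\rangle\Big).$$

**(ii) Deterministic bounds.** Let $(U_a)$ and $(U'_b)$ satisfy (S.2). For any matrices $\Lambda$ and $M$,
$$\Big\|\sum_{a,b}\Lambda_{ab}U_aMU'_b\Big\|\le Ck\|\Lambda\|\,\|M\|,$$
$$\Big\|\sum_{a,b}\Lambda_{ab}U_aMU'_b\Big\|_F\le C\min\big\{k\|\Lambda\|\,\|M\|_F,\ \sqrt k\,\|\Lambda\|_F\|M\|\big\}.\tag{S.10}$$
For the first bound, factor the sum into a block row, $\Lambda\otimes M$ and a block column. For the second, pair it with a test matrix and use Cauchy–Schwarz. For the third, use $\|\sum_aU_aM_a\|_F^2\le Ck\sum_a\|M_a\|_F^2$.

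Expanding the commutators in $\mathcal R$ and using the first two bounds gives
$$|\mathcal R(M)|\le Ck\|M\|_F|h|.\tag{S.11}$$

The Euclidean gradients of $G_{ab}$ and $J_{ab}$ are sums of boundedly many products $Z^iU_aZ^jU'_bZ^l$ and their transposes. By (S.2), (S.5) and the dual of the third bound, both $\Lambda=G^{-1}$ and $\Lambda=J^{-1}$ satisfy
$$\|\partial_\Omega\Lambda\|_F\le C\sqrt k\,\|\Omega\|_F,\qquad \sum_{a,b}\|\nabla\Lambda_{ab}\|_F^2\le Ck^2p.\tag{S.12}$$
For these two choices of $\Lambda$ and bounded exponents, call $\sum_{a,b}\Lambda_{ab}Z^iU_aZ^jU'_bZ^l$ a *contraction*. By (S.10) and (S.12), a contraction has operator norm at most $Ck$. Its derivative along $\Omega$ has Frobenius norm at most $Ck\|\Omega\|_F$.

The matrix $P$ equals $-[[F,Z],Z]$ plus boundedly many contractions. Therefore $|\eta|+\|\Xi\|_F\le Ck\sqrt p$. We claim that
$$\sum_a\|\nabla\eta_a\|_F^2\le Ck^3p.\tag{S.13}$$
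To see this, differentiate $(G\eta)_a=\langle B_a,P\rangle$ and use $G\succeq cI$. The contractions contribute at most $Ck^2m\le Ck^3p$. The term containing $F$, and the term $(\partial G)\eta$, are gradients of $\langle[B_a,Z],[M,Z]\rangle$ with $M$ frozen at $F$ or at $\sum_b\eta_bB_b$. By (S.2), their squared norms sum to at most $Ck\|M\|_F^2\le Ck^3p$. This proves (S.13).

Finally, suppose that a part of the derivative of $M$ has the form $\Omega\mapsto\sum_i\langle v_i,\Omega\rangle M_i$. Its contribution to $\mathcal T(M)$ is $\sum_i\langle\Pi v_i,[\operatorname{sym}M_i,H]\rangle$, where $\Pi$ is the orthogonal projection onto the complement of the $N_a$. In absolute value, this is at most
$$C\Big(\sum_i\|v_i\|_F^2\Big)^{1/2}\Big\|\sum_i(M_iM_i^T+M_i^TM_i)\Big\|^{1/2}|h|.\tag{S.14}$$

**(iii) The first term of (S.8).** The derivative of $\Xi$ has two parts of the form just described. One has $(v_i,M_i)=(\nabla J^{ab},\kappa A_a^TA_b)$, and the other has $(v_i,M_i)=(\nabla\eta_a,B_a)$. For $\Xi^2$, replace $M_i$ by $M_i\Xi+\Xi M_i$. Thus (S.11)–(S.14) give, for $s=1,2$,
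$$|\mathcal T(\Xi^s)|+|\mathcal R(\Xi^s)|\le C(k\sqrt p)^{s-1}k^2\sqrt p\,|h| .$$
Let $w_j$ be the columns of $O$. Computing in this basis shows that
$$|\langle[\Xi,Z],[\Xi^s,H]\rangle|\le C\|\Xi\|^{s-1}\sum_j|h_j|\,|\Xi w_j|^2 .$$
Put $u_j=\mathrm E_z|\Xi w_j|^2$. Then (S.9) yields, for every $h\perp\mathbf 1$,
$$p\,|\mathrm E_z\langle\Xi^s,H\rangle|\le C\big\{(k\sqrt p)^{s-1}(k^2\sqrt p+|u|)+\mathfrak e\big\}|h|.\tag{S.15}$$

The average $\bar u$ of the $u_j$ is at most $Ck^2$. Take $s=2$ and $h=u-\bar u\mathbf 1$, for which the left side of (S.15) is $p|h|^2$. This gives
$$|u|\le Ck^2\sqrt p+C(k/\sqrt p)\,|u|+C\mathfrak e .$$
Because $k/\sqrt p$ is small, $|u|\le C(k^2\sqrt p+\mathfrak e)$. Now (S.15) with $s=1$ gives, for every $h\perp\mathbf 1$,
$$|\mathrm E_z\langle\Xi,H\rangle|\le C(k^2/\sqrt p+\mathfrak e)|h| .$$

**(iv) The second term of (S.8).** For $h=z$, the sum equals $\sum_a\langle N^a,N_a\rangle=m$. This is the main term of the lemma. By linearity, it remains to treat $h$ orthogonal to both $\mathbf 1$ and $z$.

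Put $\mathcal B(M)=\sum_{a,b}G^{ab}B_aMB_b$. Then
$$\sum_a\langle N^a,[B_a,H]\rangle=2\langle\mathcal B(I),ZH\rangle-2\langle\mathcal B(Z),H\rangle .$$
The vector $(z_jh_j)$ is orthogonal to $\mathbf 1$ and has norm at most $C|h|$. It therefore suffices to bound the three terms in braces in (S.9) by $Ck^2\sqrt p\,|h|$, for $M=\mathcal B(I)$ and $M=\mathcal B(Z)$ and every $h\perp\mathbf 1$.

Since $\|M\|\le Ck$ and $\|\Xi\|_F\le Ck\sqrt p$, this is immediate for $\mathcal R(M)$ and for the term containing $\Xi$. The part of $\mathcal T(M)$ in which $G^{-1}$ is differentiated is covered by (S.12) and (S.14). For $M=\mathcal B(Z)$, there remains
$$\sum_{a,b}G^{ab}\sum_\gamma\operatorname{tr}\big(B_a[E_\gamma,Z]B_b[E_\gamma,H]\big)-\sum_a\langle\mathcal B([N^a,Z]),[N_a,H]\rangle .$$

Expand the first sum by (S.7). Each resulting product of two traces contains one of the factors $\operatorname{tr}B_a$, $\operatorname{tr}B_b$, $\Phi_a$, $\Phi_b$, and so vanishes. The single traces contribute at most $Ck\sqrt p\,|h|$, by (S.10).

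For the second sum, note that $\sum_a\|N^a\|_F^2=\operatorname{tr}G^{-1}\le Ckp$ and $\sum_a\|[N_a,H]\|_F^2\le Ck|h|^2$. By (S.10) and Cauchy–Schwarz, it is at most $Ck^2\sqrt p\,|h|$ in absolute value. $\square$

#### Step 4. The correction

Let $r=\min(p,\nu)$ and $a=(|\nu-p|-1)/2$. On the ordered simplex of the $r$ nonzero eigenvalues, $\mathsf W$ has density proportional to $\prod_{i<j}(\lambda_i-\lambda_j)\prod_j\lambda_j^a$. Gradients are now taken along this simplex.

The map (3.2) is a smooth bijection of the simplex. On the support of $Q$, its derivative is $I+O(\varepsilon)$ in operator norm. With $m_2=p^{-1}\sum_j\lambda_j^2$, its Jacobian is
$$(1+\varepsilon m_2)^{-r}\prod_{j\le r}(1+2\varepsilon\lambda_j)\cdot\omega,\qquad \omega=\frac1p\sum_j\frac{\lambda_j+\varepsilon\lambda_j^2}{1+2\varepsilon\lambda_j}.$$
So $\tilde\lambda$ has law $\mathsf W$ exactly when $\lambda$ has law $\Upsilon\,d\mathsf W$, where
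$$\Upsilon=\omega\,(1+\varepsilon m_2)^{-\nu p/2}\prod_{i<j\le r}\{1+\varepsilon(\lambda_i+\lambda_j)\}\prod_{j\le r}(1+\varepsilon\lambda_j)^a(1+2\varepsilon\lambda_j).$$

On the support of $Q$, the $\lambda_j$ are bounded, and $\varepsilon\le k/p$. Up to a term independent of $j$, we therefore have
$$\partial_j\log\Upsilon=-\nu\varepsilon z_j+O(k^2/p).$$
Since $\nu\varepsilon=d/(p\rho_n)$, this matches the main term of Lemma 3 when $|z|^2$ is close to $p\rho_n$. More precisely,
$$|\nabla\log(Q/\Upsilon)|\le Cp^{-1/2}\big(k^2+k\,\big||z|^2-p\rho_n\big|\big)+C\mathfrak e.\tag{S.16}$$

Normalize $Q\,d\mathsf W$ to have mass one, and let $f$ be the density of its image under (3.2) relative to $\mathsf W$. Thus $f(\tilde\lambda)$ is proportional to $Q/\Upsilon$ at $\lambda$. It is bounded, so $\mathcal K=\int f\log f\,d\mathsf W$ is finite.

The law $\mathsf W$ is that of the squared singular values of a uniform point on the sphere of radius $\sqrt p$ in $\mathbb R^{p\times\nu}$. This uniform law satisfies a logarithmic Sobolev inequality with constant $C/p$. Consequently, $L$-Lipschitz functions on the sphere are sub-Gaussian with variance proxy $CL^2/p$ (Ledoux (2001)). As $\tilde\lambda_1\le C_3$ on the support of $f$, for a large constant $C_3$,
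$$\mathcal K\le\frac Cp\int|\nabla\log f|^2f\,d\mathsf W.\tag{S.17}$$

Put $Y=\sum_j\min(\tilde\lambda_j,C_3)^2-p-p\rho_n$. This function is $C\sqrt p$-Lipschitz on the sphere. Its mean under $\mathsf W$ is $O(1)$, because
$$\int\sum_j\tilde\lambda_j^2\,d\mathsf W=\frac{p^2(\nu+p+1)}{\nu p+2}$$
and the truncation has an exponentially small effect. Hence $\int e^{cY^2}d\mathsf W\le C$, and the entropy inequality gives $\int Y^2f\,d\mathsf W\le C(1+\mathcal K)$.

On the support of $f$, we have $|z|^2-p\rho_n=Y+O(k)$. Combining (S.6), (S.16) and (S.17) yields
$$\mathcal K\le C\frac{k^4}{p^2}+C\frac{k^2}{p^2}(1+\mathcal K).$$
Thus $\mathcal K\le Ck^4/p^2$. Pinsker's inequality, together with the $O(1/p)$ error from Step 2, proves Theorem 2. $\square$

### S3. Proofs of Corollaries 1 and 2

Let $\mu_j$ be the ordered eigenvalues of a white Wishart matrix $XX^T/\nu$. By Theorem 2, we can couple so that $\tilde\lambda_j=p\mu_j/\sum_i\mu_i$ for all $j$, with probability tending to one.

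The CLT of Bai and Silverstein (2004), written in the coefficients $c_j$, says that the variables $\sum_jg(\mu_j)-p\int g\,dF_{\rho_n}$ are asymptotically jointly Gaussian. Their means are $\sum_{j\ge1}c_{2j}(g,\rho)$, and their covariances are $2\sum_{j\ge1}jc_j(f,\rho)c_j(g,\rho)$. The substitution $x=1+\rho+2\sqrt\rho\cos t$ gives
$$\int xg'(x)\,dF_\rho=\frac{c_1(g,\rho)}{\sqrt\rho},\qquad \int x(x-1-\rho)g'(x)\,dF_\rho=2c_2(g,\rho).$$
Normalizing the trace subtracts $(\sum_i\mu_i-p)\int xg'\,dF_\rho+o_P(1)$ from the statistic. By the first identity, this removes the term $j=1$ from the covariance and leaves the mean unchanged.

Inverting (3.2) gives, uniformly in $j$,
$$\lambda_j=\tilde\lambda_j-\varepsilon\tilde\lambda_j(\tilde\lambda_j-1-\rho_n)+O_P(\varepsilon^2+\varepsilon/p).$$
The remainder is $o_P(1/p)$ by Assumption 4. A Taylor expansion and the second identity give
$$\sum_jg(\lambda_j)=\sum_jg(\tilde\lambda_j)-2\varepsilon p\,c_2(g,\rho_n)+o_P(1).$$
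This proves Corollary 1.

For $j=1$, the same expansion gives
$$\lambda_1=\mu_1-2\varepsilon\sqrt{\rho_n}(1+\sqrt{\rho_n})^2+o_P(p^{-2/3}).$$
Corollary 2 follows from the Tracy–Widom limit of $\mu_1-(1+\sqrt{\rho_n})^2$ at the stated scale (Johnstone (2001)). $\square$

### S4. Proof of Theorem 3

Let $u=\lfloor p/(6b)\rfloor$. The first graph consists of $u$ disjoint cliques of size $2b$. The second consists of $4u$ cliques of size $b$ and $ub$ single edges, all disjoint. The remaining vertices are isolated. Both graphs have $ub(2b-1)$ edges, and $k\le b+1$.

In each model, the fit is the block-diagonal part of $S$. Summing over the blocks $\mathcal I$,
$$\sum_j\log\lambda_j=(\log\det S-\operatorname{tr}S+p)+\sum_{\mathcal I}\big(\operatorname{tr}S_{\mathcal I}-|\mathcal I|-\log\det S_{\mathcal I}\big).$$
The first term is common to both models. After centering, it converges to $N(0,\sigma^2)$ by the CLT quoted in Section S3.

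For a block of size $s$, Bartlett's decomposition writes $\det(\nu S_{\mathcal I})$ as a product of independent $\chi^2_{\nu-j}$ variables, $0\le j<s$. Also,
$$\operatorname{Cov}(\operatorname{tr}S_{\mathcal I},\log\det S_{\mathcal I})=\operatorname{Var}(\operatorname{tr}S_{\mathcal I})=2s/\nu .$$
The corresponding summand therefore has variance $O(s^2/\nu^2)$ and mean
$$\frac{s(s+1)}{2\nu}+\frac{s^3}{6\nu^2}+O\Big(\frac{s^2}{\nu^2}+\frac{s^4}{\nu^3}\Big).$$

The blocks are independent, so their sum has variance $O(b/p)\to0$. The leading terms of the means add up to $d/\nu$ in both models. The two statistics thus differ by
$$\frac{u(8b^3-4b^3)}{6\nu^2}\{1+o(1)\}+o_P(1),$$
which tends in probability to $\rho^2t/9$. Comparing the two laws on a half-line gives the stated bound. $\square$
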